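# A KATZNELSON–TZAFRIRI THEOREM FOR NONEXPANSIVE SEMIGROUPS AND MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathfrak F$ be a nonexpansive semigroup on a closed convex subset of a real Hilbert space $H$, with generator $-B$. From triples of points in the graph of $B$ we define a function $\gamma$ on $\mathbb R$, which equals $\|(i\omega+B)^{-1}\|^{-1}$ when $B$ is linear. Suppose that $\gamma^{-2}$ is integrable at infinity, as it is for a subdifferential plus a Lipschitz mapping. It is shown that $\mathfrak F$ is uniformly asymptotically regular, in a form invariant under scaling and constant forcing, if and only if $\gamma(\omega)>0$ for all $\omega\ne0$. There are corresponding equivalences for every $B$ in the graph norm and for every nonexpansive self-mapping of $H$. If $\gamma(\omega)\ge c(1+|\omega|)^{-\alpha}$ with $\alpha>-1/2$, then orbits starting in $D(B)$ approach equilibrium at the rate $t^{-1/(2\alpha+1)}$, which is optimal up to a logarithm.

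*2020 Mathematics Subject Classification.* 47H20, 47H05, 47H09, 47D06.

*Key words and phrases.* nonexpansive semigroup, uniform asymptotic regularity, maximal monotone mapping, spectrum, viscosity approximation.

## 1. Introduction

Let $C$ be a closed convex subset, with more than one point, of a real Hilbert space $H$. Let $\mathfrak F=\{S(t):t\ge0\}$ be a strongly continuous semigroup of nonexpansive self-mappings of $C$, with common fixed point set $F$. It is called *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{t\to\infty}\sup_{x\in E}\|S(t+h)x-S(t)x\|=0$$
for every $h>0$ and every bounded $E\subset C$.

In 2000, Moudafi [14] proposed viscosity approximation with a contraction $f$. Song and Xu [17] extended it to u.a.r. semigroups. In 2012, Zhang [19] added an inverse strongly monotone mapping $A$ and studied, again for u.a.r. semigroups, the scheme
$$\begin{cases}x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n).\end{cases}\tag{1.1}$$
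These results leave open how to recognize a u.a.r. semigroup from its generator.

For linear operators the answer is spectral. In 1986, Katznelson and Tzafriri [11] proved that a linear contraction satisfies $\|T^{n+1}-T^n\|\to0$ exactly when its spectrum meets the unit circle at most in $1$. In Hilbert space the limit is the maximum of $|1-z|$ over that intersection [18]; see [3, 4] for semigroups. Related results are the Gearhart–Prüss theorem on exponential stability [16] and the countable spectrum theorem [1, 12]. In 2010, Borichev and Tomilov [5] showed that, for bounded semigroups on Hilbert space, resolvent growth $|\omega|^\alpha$ corresponds to the decay rate $t^{-1/\alpha}$.

In the nonlinear case, Dafermos and Slemrod [10] showed in 1973 that the motion on the limit set of a precompact orbit is isometric and affine. Paunonen and Seifert [15] obtained rates for nonlinearly damped linear systems from their linear counterparts. Cavalcanti, Domingos Cavalcanti and Muñoz Rivera [9] obtained rates from the real resolvent together with coercive dissipation. We know of no earlier Katznelson–Tzafriri theorem for general nonexpansive semigroups. In this paper we prove one.

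Recall that $\mathfrak F$ is generated by $-B$ for a unique maximal monotone $B$ with $\overline{D(B)}=C$ [6]. Put $\zeta=e^{2\pi i/3}$. For three points $(x_j,x_j^*)$ of the graph $G(B)$, define vectors of the complexification $H_{\mathbb C}$ by
$$X=\frac13\sum_{j=0}^2\zeta^jx_j,\qquad X^*=\frac13\sum_{j=0}^2\zeta^jx_j^*.$$
Taking the infimum over all triples with $X\neq0$, set
$$\gamma(\omega)=\inf\frac{\|X^*+i\omega X\|}{\|X\|},\qquad \Sigma=\{\omega\in\mathbb R:\gamma(\omega)=0\}.$$
For linear $B$ we have $\gamma(\omega)=\|(i\omega+B)^{-1}\|^{-1}$, and $i\Sigma$ is the imaginary spectrum. Some of our results use the growth condition
$$\int_b^\infty\gamma(\omega)^{-2}\,d\omega<\infty\quad\text{for some }b>0.\tag{G}$$
It holds whenever $B$ is a subdifferential plus a Lipschitz mapping.

Let $S_w(t)$ be the semigroup of $u'+Bu\ni w$, and put
$$\Theta(t,h)=\sup\left\{\frac{\|S_w(t+h)x-S_w(t)x\|}{\|x-v\|}:(v,w)\in G(B),\ x\in C,\ x\ne v\right\}.$$
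We call $\mathfrak F$ *stably u.a.r.* if $\Theta(t,h)\to0$ as $t\to\infty$ for every $h>0$. This implies u.a.r. when $F\ne\emptyset$, and the two notions agree for linear semigroups. We will prove that, under (G),
$$\lim_{t\to\infty}\Theta(t,h)=\sup_{\omega\in\Sigma}|e^{i\omega h}-1|,\tag{1.2}$$
where $\sup\emptyset=0$. The corresponding formula for a nonexpansive mapping of $H$ needs no growth condition. When (G) holds, $F\neq\emptyset$ and $\Sigma$ is countable, we also characterize the plain u.a.r. property.

The rates differ from the linear ones. The Borichev–Tomilov exponent $1/\alpha$ must be replaced by $1/(2\alpha+1)$. Moreover, a bound $\gamma(\omega)\ge c(1+|\omega|)^\beta$ forces exponential stability if $\beta>1/2$, but does not even force u.a.r. if $\beta<1/2$. For linear semigroups, $\beta=0$ is enough.

## 2. Preliminaries

We use the following facts from [6]. If $x^*\in Bx$ and $V=\|x^*-w\|$, then $u(t)=S_w(t)x$ is $V$-Lipschitz, $w-u'\in Bu$ almost everywhere, and each $Bu(t)$ contains a point within $V$ of $w$. For every $x\in C$ we have $\|S_w(t)x-S(t)x\|\le t\|w\|$. The function $\|u(t+h)-u(t)\|$ is nonincreasing in $t$, and so is $\|u(t)-v\|$ when $w\in Bv$.

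The function $\gamma$ is even and $1$-Lipschitz, so $\Sigma$ is closed. Translating $G(B)$ does not change $\gamma$. Hence we may move any given $(v,w)\in G(B)$ to $(0,0)$.

For $a\in H^3$, let $\bar a=\frac13\sum a_j$, and call $\tilde a=\frac13\sum\zeta^ja_j$ the *transform* of $a$. Then $a_j=\bar a+2\operatorname{Re}(\zeta^{-j}\tilde a)$, and
$$\sum_{j<k}\langle a_j-a_k,b_j-b_k\rangle=3\sum_j\langle a_j-\bar a,b_j\rangle=18\operatorname{Re}\langle\tilde a,\tilde b\rangle.\tag{2.1}$$

The first lemma rests on the angle-boundedness of subdifferentials, a three-point property studied in [7].

**Lemma 2.1.** *Let $B=\partial\varphi+L$, where $\varphi$ is proper, convex and lower semicontinuous and $L$ is $\ell$-Lipschitz. Then $\gamma(\omega)\ge|\omega|/2-\ell$. In particular, (G) holds.*

*Proof.* For a triple in $G(\partial\varphi)$, cyclic monotonicity gives
$$0\le\sum_j\langle x_j^*,x_j-x_{j\pm1}\rangle=6\operatorname{Re}\langle X^*,(1-\zeta^{\mp1})X\rangle.$$
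So $\langle X^*,X\rangle$ lies in the sector $|\arg z|\le\pi/3$, whence $\|X^*+i\omega X\|\ge|\omega|\|X\|/2$. By (2.1), the transform of $(Lx_j)$ has norm at most $\ell\|X\|$. □

The next lemma is the transportation formula of [8], combined with Minty's theorem.

**Lemma 2.2.** *Let $(x,x^*)$ be a bounded random point of $G(B)$, with mean $(m,m^*)$ and covariance $d=\mathbb E\langle x^*-m^*,x-m\rangle$. Then*
$$\langle m^*-y^*,m-y\rangle\ge-d\quad\text{for all }(y,y^*)\in G(B),$$
*and some $(y,y^*)\in G(B)$ satisfies $\|y-m\|=\|y^*-m^*\|\le\sqrt d$.*

*Proof.* Expand $\mathbb E\langle x^*-y^*,x-y\rangle\ge0$. Then choose $(y,y^*)$ with $y+y^*=m+m^*$. □

If $(x_1,x_1^*)$ is an independent copy of $(x,x^*)$, then
$$d=\tfrac12\mathbb E\langle x^*-x_1^*,x-x_1\rangle,\tag{2.2}$$
and the integrand is nonnegative. The following lemma replaces the superposition principle. It transfers the bound $\gamma$ from triples to arbitrary averages.

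**Lemma 2.3.** *Suppose $0\in B0$. Let $(x,x^*)$ be a bounded random point of $G(B)$, and let $g$ be a complex random variable with $|g|\le1$. Put*
$$Z=\mathbb E\,gx,\qquad Z^*=\mathbb E\,gx^*,\qquad D=2\mathbb E\langle x^*,x\rangle-\langle\mathbb Ex^*,\mathbb Ex\rangle.$$
*Then $D\geq0$, and for $0<\lambda\le\gamma(\omega)$,*
$$\lambda\|Z\|\le\|Z^*+i\omega Z\|+6\sqrt{\lambda D}.$$

*Proof.* Let $P$ be the mixture, with equal weights, of the law of $(x,x^*,g)$ and the point mass at $(0,0,-\mathbb Eg)$. Under $P$, the variable $g$ has mean zero and $(x,x^*)$ has covariance $D/4$. Thus $D\ge0$.

The functions $p_j=1+\operatorname{Re}(\zeta^{-j}g)$ are probability densities with respect to $P$, bounded by $2$. Let $(m_j,m_j^*)$ be the mean of $(x,x^*)$ under $p_jP$. By (2.2), the covariance under $p_jP$ is at most $D$. Also
$$\tilde m=Z/4,\qquad\tilde m^*=Z^*/4,\qquad\bar m^*=\tfrac12\mathbb Ex^*.\tag{2.3}$$

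Define $J$ on $H^3$ by $(Ja)_j=2\operatorname{Re}(i\zeta^{-j}\tilde a)$. It is bounded and skew, and $Ja$ has transform $i\tilde a$. Since $B\times B\times B+\omega J$ is maximal monotone, there is a triple $(y_j,y_j^*)$ in $G(B)$ with
$$y^*+\omega Jy+\lambda y=m^*+\omega Jm+\lambda m.$$
Take the inner product with $m-y$ and use Lemma 2.2. This gives $\lambda\sum\|m_j-y_j\|^2\le3D$, so $\|\tilde m-\tilde y\|^2\le D/(2\lambda)$ by (2.1). Taking transforms in the same equation gives
$$\tilde y^*+i\omega\tilde y=\tilde m^*+i\omega\tilde m+\lambda(\tilde m-\tilde y).$$
The left side has norm at least $\lambda\|\tilde y\|$. Hence
$$\lambda\|\tilde m\|\le\|\tilde m^*+i\omega\tilde m\|+2\lambda\|\tilde m-\tilde y\|.$$
Multiplying by $4$ finishes the proof. □

We write $\hat u(\xi)=(2\pi)^{-1/2}\int e^{-i\xi t}u(t)\,dt$. In (i) and (ii) below, the bounds do not depend on the length $\tau$ of the orbit.

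**Lemma 2.4.** *Let $(v,w)\in G(B)$, $x\in C$ and $R=\|x-v\|$. Let $u(t)=S_w(t)x-v$ on $[0,\tau]$, and $u=0$ elsewhere.*

(i) *If $\gamma\ge\lambda>0$ on an interval $I$, then $\int_I\|\hat u\|^2\le K_0R^2(|I|+\lambda)/\lambda^2$, with $K_0$ absolute.*

(ii) *Let $E\subset\mathbb R$ be closed and disjoint from $\Sigma$. If $E$ is bounded or (G) holds, then $\int_E\|\hat u\|^2\le K_ER^2$, where $K_E$ depends only on $E$ and $\gamma$.*

(iii) *If $x^*\in Bx$ and $b>0$, then $\int_{|\xi|\ge b}\|\hat u\|^2\le2\tau\|x^*-w\|^2/b^2+4R^2/b$.*

*Proof.* Assume $v=w=0$ and, by density, $x\in D(B)$. Put $u^*=-u'$ on $[0,\tau]$ and $u^*=0$ elsewhere. Then $u^*\in Bu$ almost everywhere on $\mathbb R$. Integration by parts gives
$$\|\widehat{u^*}(\xi)+i\xi\hat u(\xi)\|=(2\pi)^{-1/2}\|u(0)-e^{-i\xi\tau}u(\tau)\|\le R.\tag{2.4}$$
With Plancherel's theorem this proves (iii).

Let $\omega\in\mathbb R$ and $\lambda>0$. Let $\chi$ be the Fejér probability density determined by
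$$\int e^{-i\xi t}\chi(t)\,dt=k(\xi):=(1-2|\xi|/\lambda)_+.$$
For each $s$, regard $(u(t),u^*(t))$ and $g=e^{-i\omega t}$ as random variables under $\chi(s-t)\,dt$. Let $Z(s),Z^*(s),D(s)$ be as in Lemma 2.3. Then $Z=\chi*(e^{-i\omega\cdot}u)$, and similarly for $Z^*$. By Plancherel's theorem and (2.4),
$$\|Z\|_2^2=\int k(\xi-\omega)^2\|\hat u(\xi)\|^2d\xi,\qquad\|Z^*+i\omega Z\|_2\le R\sqrt\lambda+\frac\lambda2\|Z\|_2.\tag{2.5}$$
Next, $2\int\langle u^*,u\rangle\le R^2$, and
$$(\chi*u^*)(s)=-(\chi*u)'(s)+\chi(s)u(0)-\chi(s-\tau)u(\tau).$$
The function $\chi*u$ is bounded by $R$ and vanishes at infinity. Therefore $|\int\langle\chi*u^*,\chi*u\rangle|\le2R^2$, and
$$\int D(s)\,ds\le3R^2.\tag{2.6}$$

Now let $\lambda\le\gamma(\omega)$. Taking $L^2$ norms in Lemma 2.3 gives $\frac\lambda2\|Z\|_2\le12R\sqrt\lambda$. So
$$\int_{|\xi-\omega|\le\lambda/4}\|\hat u(\xi)\|^2d\xi\le48^2R^2/\lambda.\tag{2.7}$$
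Covering by such intervals proves (i), and (ii) for bounded $E$.

Suppose (G) holds. Being Lipschitz, $\gamma$ has no zero with $|\omega|\ge b$. Take $\lambda=\gamma(\omega)$ in (2.7), divide by $\gamma(\omega)$, and integrate over $|\omega|\ge b$. The right side is a finite multiple of $R^2$. For large $|\xi|$, every $\omega$ with $|\omega-\xi|\le\gamma(\xi)/5$ satisfies
$$|\omega|\ge b,\qquad|\omega-\xi|\le\gamma(\omega)/4,\qquad\gamma(\omega)\le6\gamma(\xi)/5.$$
By Fubini's theorem, $\|\hat u(\xi)\|^2$ has weight at least $1/3$ on the left side for these $\xi$. Together with the bounded case, this proves (ii). □

Conversely, each point of $\Sigma$ is the frequency of long, almost harmonic orbits.

**Lemma 2.5.** *Let $\omega\in\Sigma$, $\tau>0$ and $0<\varepsilon<1$. There are $(v,w),(x,x^*)\in G(B)$ and $Y\in H_{\mathbb C}$, with $\rho:=\|\operatorname{Re}Y\|=\|Y\|/\sqrt2>0$, such that $\|x^*-w\|\le(2|\omega|+1)\rho$ and*
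$$\|S_w(t)x-v-\operatorname{Re}(e^{i\omega t}Y)\|\le\varepsilon\rho,\qquad0\le t\le\tau.$$

*Proof.* For $0<\delta<1$, take a triple with $r=\|X\|>0$ and $\|X^*+i\omega X\|\le\delta^2r$. The mean of $\|\operatorname{Re}(e^{i\theta}X)\|^2$ over $\theta$ is $r^2/2$. Choose $\theta$ attaining this value, and put $Y=e^{i\theta}X$.

By (2.1) and (2.2), every probability distribution on the triple has covariance at most $\frac{18}4\operatorname{Re}\langle X^*,X\rangle\le9\delta^2r^2$. Let $(z(t),z^*(t))$ be the mean for the weights $\frac13(1+\operatorname{Re}(e^{i(\omega t+\theta)}\zeta^j))$. Then
$$z(t)=\bar x+\operatorname{Re}(e^{i\omega t}Y),\qquad\|z'+z^*-\bar x^*\|\le\delta^2r.$$
By Lemma 2.2, choose $(v,w)$ and $(x,x^*)$ in $G(B)$ whose components are within $3\delta r$ of those of $(\bar x,\bar x^*)$ and $(z(0),z^*(0))$, respectively. Then $\|x^*-w\|\le(|\omega|+7\delta)r$.

Put $u=S_w(\cdot)x$ and $u^*=w-u'\in Bu$. Since
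$$(u-z)'=(z^*-u^*)+(w-\bar x^*)-(z'+z^*-\bar x^*),$$
Lemma 2.2 gives
$$\frac12\frac d{dt}\|u-z\|^2\le9\delta^2r^2+4\delta r\|u-z\|.$$
By Gronwall's inequality, $\|u-z\|\le K\delta r$ on $[0,\tau]$, where $K$ depends only on $\tau$. Take $\delta$ small. □

## 3. Main results

For a finite real signed measure $\mu$ on $[0,\infty)$, put $\hat\mu(\omega)=\int e^{i\omega s}\mu(ds)$ and
$$Q_\tau(\mu)=\sup\frac1{\|x-v\|}\left(\frac1\tau\int_0^\tau\Big\|\int(S_w(t+s)x-v)\,\mu(ds)\Big\|^2dt\right)^{1/2}.$$
The supremum is over $(v,w)\in G(B)$ and $x\in C$ with $x\ne v$.

**Theorem 3.1.** *Let $B$ be maximal monotone. If $\hat\mu$ vanishes at infinity, or if (G) holds, then*
$$\lim_{\tau\to\infty}Q_\tau(\mu)=\sup_{\omega\in\Sigma}|\hat\mu(\omega)|.$$

*Proof.* Denote the right side by $m$. Fix $0<\varepsilon<1$, and choose $L$ with $|\mu|((L,\infty))\le\varepsilon$.

Lemma 2.4(ii) applies to $E=\{|\hat\mu|\ge m+\varepsilon\}$. Let $u$ be as in that lemma, on the interval $[0,\tau+L]$. The function $t\mapsto\int u(t+s)\mu(ds)$ has Fourier transform $\hat\mu\hat u$. So its squared $L^2$ norm is at most
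$$(m+\varepsilon)^2(\tau+L)R^2+\|\mu\|^2K_ER^2.$$
On $[0,\tau]$, it differs by at most $\varepsilon R$ from the same function for the untruncated orbit. Hence $\limsup Q_\tau(\mu)\le m+2\varepsilon$.

For the converse, let $\omega\in\Sigma$ and apply Lemma 2.5 on $[0,\tau+L]$. Then $0<\|x-v\|\le(1+\varepsilon)\rho$, and the error in that lemma is at most $4\rho$ at all later times. Thus, for $t\le\tau$,
$$\Big\|\int(S_w(t+s)x-v)\,\mu(ds)-\operatorname{Re}(e^{i\omega t}\hat\mu(\omega)Y)\Big\|\le(\|\mu\|+4)\varepsilon\rho.$$
The mean square of $\operatorname{Re}(e^{i\omega t}\hat\mu(\omega)Y)$ on $[0,\tau]$ equals $|\hat\mu(0)|^2\rho^2$ if $\omega=0$. Otherwise it is at least $|\hat\mu(\omega)|^2\rho^2(1-1/(|\omega|\tau))$. Let $\varepsilon\to0$ and then $\tau\to\infty$. We get $\liminf Q_\tau(\mu)\ge|\hat\mu(\omega)|$. □

**Theorem 3.2.** (a) *For every maximal monotone $B$, we have $\Sigma\subset\{0\}$ if and only if, for each $h>0$,*
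$$\lim_{t\to\infty}\sup\frac{\|S_w(t+h)x-S_w(t)x\|}{\|x-v\|+\|x^*-w\|}=0.$$
*The supremum is over distinct points $(v,w),(x,x^*)$ of $G(B)$.*

(b) *Under (G), formula (1.2) holds. Thus $\mathfrak F$ is stably u.a.r. if and only if $\Sigma\subset\{0\}$. Otherwise there is $h>0$ with $\Theta(t,h)=2$ for all $t$.*

(c) *Under (G), $\Sigma=\emptyset$ if and only if there are $K,c>0$ such that $\|S_w(t)x-v\|\le Ke^{-ct}\|x-v\|$ for all $(v,w)\in G(B)$, $x\in C$ and $t\geq0$.*

*Proof.* (a) For $\eta>0$, let
$$\mu_\eta=(\delta_h-\delta_0)*\eta^{-1}1_{[0,\eta]}.\tag{3.1}$$
The orbit is $\|x^*-w\|$-Lipschitz and its increments have nonincreasing norm. So
$$\|S_w(\tau+h)x-S_w(\tau)x\|\le Q_\tau(\mu_\eta)\|x-v\|+2\eta\|x^*-w\|.$$
If $\Sigma\subset\{0\}$, then $Q_\tau(\mu_\eta)\to0$ for every $\eta$, which gives the limit.

If $0\ne\omega\in\Sigma$, put $h=\pi/|\omega|$ and let $t$ be a multiple of $h$. The function $\operatorname{Re}(e^{i\omega t}Y)$ moves by $2\rho$ between $t$ and $t+h$. By Lemma 2.5, the supremum is at least $1/(1+|\omega|)$.

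(b) For $\mu=\delta_h-\delta_0$, monotonicity gives
$$\Theta(\tau,h)^2\le Q_\tau(\mu)^2\le\frac1\tau\int_0^\tau\Theta(t,h)^2dt.$$
So (1.2) follows from Theorem 3.1. For the last assertion, take $h=\pi/|\omega|$ with $0\neq\omega\in\Sigma$, and note that $\Theta\le2$ is nonincreasing in $t$.

(c) The same argument with $\mu=\delta_0$ shows that $\sup\|S_w(t)x-v\|/\|x-v\|$ tends to $0$ if $\Sigma=\emptyset$, and to $1$ otherwise. In the first case the semigroup law gives exponential decay. □

The test is carried out as in the linear case. For example, consider the primal–dual operator
$$B(x,y)=(\partial\varphi(x)+L^*y,\ \partial\psi(y)-Lx),$$
where $L$ is bounded and linear, $\varphi$ and $\psi$ are proper, convex and lower semicontinuous, and $\varphi$ is $c$-strongly convex. Suppose that a triple has transform $(X,Y)$ of norm $1$ and residual $\varepsilon$ at $\omega$. Then (2.1) and Lemma 2.1 give $c\|X\|^2\le\varepsilon$ and $|\omega|\|Y\|/2\le\varepsilon+\|L\|\|X\|$. Hence $\Sigma\subset\{0\}$, and the flow is stably u.a.r.

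The plain u.a.r. property is weaker. On $\mathbb R^2$, the operator $Bx=(-x_2,x_1)+\|x\|^2x$ satisfies $\|S(t)x\|\le(2t)^{-1/2}$, although small triples show that $1\in\Sigma$. To exclude small triples, call $\omega$ a *resonance* if there is a sequence of triples in $G(B)$, with the points $x_j$ bounded, such that
$$\bar x^*\to0,\qquad X^*+i\omega X\to0,\qquad\inf\|X\|>0.$$
Resonances play the role that eigenvalues play in [1, 12].

**Theorem 3.3.** *Suppose that $F\ne\emptyset$, (G) holds and $\Sigma$ is countable. Then $\mathfrak F$ is u.a.r. if and only if there is no nonzero resonance.*

*Proof.* Let $\omega\ne0$ be a resonance, and apply the proof of Lemma 2.5 to its triples. The points $x$ stay in a bounded set $E$, the vectors $w$ tend to $0$, and $\rho$ stays between two positive constants $\rho_0\leq\rho_1$. Put $h=\pi/|\omega|$. Since $\|S_w(t)x-S(t)x\|\le t\|w\|$, we get
$$\sup_{x\in E}\|S(t+h)x-S(t)x\|\ge2\rho_0$$
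for every multiple $t$ of $h$. So $\mathfrak F$ is not u.a.r.

Conversely, assume that $0\in F$ and that $\mathfrak F$ is not u.a.r. There are $h,c>0$, points $x_n\in C$ with $\|x_n\|\le R$, and $\tau_n\to\infty$ such that $\|S(\tau_n)x_n-S(\tau_n-h)x_n\|\ge c$. Let $u_n$ be the orbit of $x_n$ truncated to $[0,\tau_n]$. The measures $\tau_n^{-1}\|\hat u_n\|^2d\xi$ have mass at most $R^2$. By Lemma 2.4(ii), a subsequence converges weakly to a measure $\nu$ carried by the compact set $\Sigma$. Plancherel's theorem gives $\int|e^{ih\xi}-1|^2d\nu\ge c^2$. As $\Sigma$ is countable, $\nu(\{\omega\})>a>0$ for some $a$ and some $\omega\ne0$.

Fix $\lambda>0$. Form $Z,Z^*,D$ for $u_n$ as in the proof of Lemma 2.4, and put
$$W=\|Z^*+i\omega Z\|^2+\|\chi*u_n^*\|^2+D.$$
Estimates (2.5) and (2.6) hold for all $\lambda>0$ and all frequencies. Using them at $\omega$ and at $0$, we obtain for large $n$
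$$\int\|Z\|^2\ge a\tau_n,\qquad\int W\le\lambda^2R^2\tau_n.$$
Also $\int\|Z\|\le R\tau_n$. So at some $s$,
$$\|Z\|^2>\frac a{3R}\|Z\|+\frac a{3\lambda^2R^2}W.$$
Since $\|Z\|\le R$, at this $s$ we have $\|Z\|>a/(3R)$ and $W\le3\lambda^2R^4/a$.

The means $(m_j,m_j^*)$ in (2.3) satisfy $\|m_j\|\le R$. By Lemma 2.2, their components lie within $\sqrt D=O(\lambda)$ of those of a triple in $G(B)$. For this triple, $\bar x^*$ and $X^*+i\omega X$ are $O(\lambda)$, while $\|X\|\ge a/(12R)-O(\lambda)$. Letting $\lambda\to0$ shows that $\omega$ is a resonance. □

Now let $T:H\to H$ be nonexpansive, and let $T_v=T+v-Tv$ be the translate of $T$ that fixes $v$. For $(x_j)\in H^3$ with transform $X$, let $X^T$ be the transform of $(Tx_j)$. Define
$$\sigma_u(T)=\Big\{z\in\mathbb C:|z|=1,\ \inf_{X\ne0}\|X^T-zX\|/\|X\|=0\Big\},$$
where the infimum is over all such triples.

**Theorem 3.4.** *For every nonexpansive $T:H\to H$,*
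$$\lim_{n\to\infty}\sup_{x\ne v}\frac{\|T_v^{n+1}x-T_v^nx\|}{\|x-v\|}=\sup_{z\in\sigma_u(T)}|1-z|.$$
*If $T$ is Gâteaux differentiable, this number also equals*
$$\lim_{n\to\infty}\sup_{y\in H}\|T'(y)^{n+1}-T'(y)^n\|.$$

*Proof.* Let $\theta_n$ be the supremum on the left. It decreases to a limit $\theta$. On $L^2(0,1;H)$, define $Bg=g'$ for $g\in W^{1,2}$ with $g(0)=Tg(1)$. This operator is densely defined and monotone. It is maximal, since solving $g+g'=f$ reduces to a contractive equation $g(0)=T(e^{-1}g(0)+c)$.

The transforms of triples in $G(B)$ are exactly the pairs $(X,X')$ with $X\in W^{1,2}(0,1;H_{\mathbb C})$ for which $(X(1),X(0))$ is the transform of a triple in the graph of $T$. With $\Psi(s)=e^{i\omega s}X(s)$, we have
$$\|X'+i\omega X\|_2=\|\Psi'\|_2,\qquad\Psi(1)-\Psi(0)=e^{i\omega}X(1)-X(0).$$
The oscillation of $\Psi$ is at most $\|\Psi'\|_2$, with equality for affine $\Psi$. It follows that $\omega\in\Sigma$ if and only if $e^{i\omega}\in\sigma_u(T)$.

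For $g\in D(B)$, put $v=g(1)$ and $Ny=T_v(v+y)-v$. Every $v\in H$ occurs in this way. The function $u(t)=S_{g'}(t)(g+u_0)-g$ is given by
$$u(t)(s)=N^ku_0(s-t+k),\qquad\text{where }k\in\mathbb Z\text{ and }0\le s-t+k<1.$$
Indeed, this formula solves the transport equation when $g+u_0\in D(B)$, and it extends by density. Hence $\|u(t+1)-u(t)\|\le\theta_n\|u_0\|$ for $t\ge n$. For constant $u_0=y$ we also have
$$\|u(n+1)-u(n)\|=\|N^{n+1}y-N^ny\|,\qquad\|u(t+\eta)-u(t)\|\le2\sqrt\eta\,\|y\|.$$
Apply Theorem 3.1 to (3.1) with $h=1$. We get
$$\sup_\Sigma|\hat\mu_\eta|\le\theta\le\sup_\Sigma|\hat\mu_\eta|+4\sqrt\eta.$$
As $\eta\to0$, $|\hat\mu_\eta(\omega)|$ tends to $|e^{i\omega}-1|$ and never exceeds it. This proves the formula.

For the second assertion, apply the formula to the linear contraction $L=\bigoplus_{y\in H}T'(y)$. It suffices to show $\sigma_u(L)=\sigma_u(T)$. Triples shrinking to a point give $\sigma_u(L)\subset\sigma_u(T)$.

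Conversely, let $|z|=1$, $\|X\|=1$ and $\|X^T-zX\|\le\varepsilon\le1$. For a convex combination $y=\sum p_jx_j$, nonexpansiveness and (2.1) give
$$\Big\|Ty-\sum p_jTx_j\Big\|^2\le\sum_{j<k}p_jp_k\big(\|x_j-x_k\|^2-\|Tx_j-Tx_k\|^2\big)\le9\varepsilon.$$
This applies to $y=\bar x+a\operatorname{Re}X+b\operatorname{Im}X$ for $|a|,|b|\le1/2$, with weights $p_j=\frac13(1+\operatorname{Re}((a-ib)\zeta^j))$. Integrate the derivatives of $Ty$ in $a$ and $b$ over this square. The mean of $T'(y)X$ is then within $9\sqrt\varepsilon$ of $X^T$. So $\operatorname{Re}\langle T'(y)X,zX\rangle\ge1-10\sqrt\varepsilon$ for some $y$, and $\|T'(y)X-zX\|^2\le20\sqrt\varepsilon$. Hence $\sigma_u(T)\subset\sigma_u(L)$. □

We turn to rates. For linear $B$ and $\alpha>0$, the rate in both parts below is $t^{-1/\alpha}$ [3, 5].

**Theorem 3.5.** *Let $B$ be maximal monotone and $c>0$.*

(a) *If $\alpha>-1/2$ and $\gamma(\omega)\ge c(1+|\omega|)^{-\alpha}$ on $\mathbb R$, then there is $K$ such that*
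$$\|S_w(t)x-v\|\le Kt^{-1/(2\alpha+1)}\|x^*-w\|$$
*for all $t\ge1$ and $(v,w),(x,x^*)\in G(B)$.*

(b) *Suppose that (G) holds, $\Sigma\subset\{0\}$, and $\gamma(\omega)\ge c|\omega|^\alpha$ for $|\omega|\le1$, where $\alpha>3/2$. Then $\Theta(t,1)=O(t^{-1/(2\alpha-1)})$.*

*Proof.* (a) Put $R=\|x-v\|$ and $V=\|x^*-w\|$. The triple $(x,v,v)$ gives $R\le V/c$. Apply Lemma 2.4(i) on $[-1,1]$ and on dyadic intervals up to $b\ge1$, and apply (iii) beyond $b$. This yields
$$\tau\|S_w(\tau)x-v\|^2\le\int\|\hat u\|^2\le K_1R^2b^{2\alpha+1}+2\tau V^2/b^2.$$
If $R\le\rho V$, take $b=1+4/\rho$ and $\tau=8K_1b^{2\alpha+1}$. Then $\|S_w(\tau)x-v\|\le\rho V/2$. We may restart at time $\tau$ with the same bound $V$. Beginning with $\rho=1/c$, the distance is at most $2^{-k}V/c$ after a total time $O(2^{k(2\alpha+1)})$. This proves (a).

(b) Truncate the orbit to $[0,t+1]$, and let $0<a\le1$. Use Lemma 2.4(i) on dyadic intervals in $a\le|\xi|\le1$, and (ii) on $|\xi|\ge1$. We obtain
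$$t\|u(t+1)-u(t)\|^2\le\int\min(4,\xi^2)\|\hat u\|^2d\xi\le a^2(t+1)R^2+KR^2a^{3-2\alpha}.$$
Take $a=t^{-1/(2\alpha-1)}$. □

**Theorem 3.6.** (a) *For each $\alpha>-1/2$ there is a single-valued maximal monotone $B$ on a separable Hilbert space, with $B0=0$, which satisfies the hypothesis of Theorem 3.5(a) and, for some $c'>0$ and all large $t$,*
$$\sup_{0\ne x\in D(B)}\frac{\|S(t)x\|}{\|Bx\|}\ge c'(t\log t)^{-1/(2\alpha+1)}.$$
*Its semigroup is not u.a.r. For $\alpha\ge0$, $B$ is a skew-adjoint linear operator plus a nonexpansive gradient of a convex function.*

(b) *For each $\alpha>3/2$ there is a Lipschitz monotone $B$ on a separable Hilbert space, with $B0=0$, which satisfies the hypotheses of Theorem 3.5(b) and, for some $c'>0$ and all large $t$,*
$$\sup_{\|x\|\le1}\|S(t+1)x-S(t)x\|\ge c'(t\log t)^{-1/(2\alpha-1)}.$$

*Proof.* We construct a damping that acts strongly on pure waves and weakly on a concentrated wave packet.

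For $n\ge3$, let $H_n$ be the space of real trigonometric polynomials with frequencies $n<|k|<3n$. Give it the $L^2$ norm for normalized measure on the circle. Put
$$p=1+\frac1{\log n},\qquad\psi(y)=\frac{\|y\|_p^2}{2(p-1)},\qquad\varphi(x)=\min_{y\in H_n}\Big\{\psi(y)+\frac12\|x-y\|^2\Big\},$$
and $B_n=\partial_s+\nabla\varphi$. The mapping $\nabla\varphi$ is nonexpansive. Each $x$ splits as $y+g$, with $g=\nabla\varphi(x)\in\partial\psi(y)$. The uniform convexity inequality of [2] says that $\psi$ is $1$-strongly convex for $\|\cdot\|_p$. Thus two such splittings satisfy
$$\langle g_1-g_2,y_1-y_2\rangle\ge\|y_1-y_2\|_p^2.\tag{3.2}$$

Take a triple $x_j=y_j+g_j$ with $\|X\|=1$, and let $\varepsilon=\|(\partial_s+i\omega)X+\tilde g\|$. Then
$$\varepsilon\ge\operatorname{Re}\langle\tilde g,X\rangle=\|\tilde g\|^2+\operatorname{Re}\langle\tilde g,\tilde y\rangle.$$
Every Fourier coefficient of $\tilde y$ has modulus at most $\frac13(\|y_1-y_0\|_p+\|y_2-y_0\|_p)$. By (2.1) and (3.2), this is at most $2\sqrt\varepsilon$. Also $\|\tilde g\|\le\sqrt\varepsilon$. So every Fourier coefficient of $X$ has modulus at most $3\sqrt\varepsilon$, and $\|(\partial_s+i\omega)X\|\le\varepsilon+\sqrt\varepsilon$. At most one integer $k$ satisfies $|k+\omega|<1/2$. Hence $1\le3\sqrt\varepsilon+2(\varepsilon+\sqrt\varepsilon)$, and $\varepsilon\ge1/49$. Since also $\|\tilde g\|\le1$, the function $\gamma_n$ of $B_n$ satisfies
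$$\gamma_n(\omega)\ge\max\{1/49,\ \operatorname{dist}(|\omega|,[n,3n])-1\}.\tag{3.3}$$

Let $F_n(s)=\sum_{|k|<n}(1-|k|/n)e^{iks}$ be the Fejér kernel, and let $d_n\in H_n$ be $F_n(s)\cos2ns$ normalized in $L^2$. We have $\|F_n\|_1=1$, $\|F_n\|_\infty=n$ and $\|F_n\cos2ns\|^2\ge n/3$. So $\|d_n\|_p^2\le3e^2/n$ and $\psi(d_n)\le12(\log n)/n$. Let $u$ solve $u'+B_nu=0$ with $u(0)=d_n$, and put $z(t)=d_n(\cdot-t)$. By convexity,
$$\frac12\frac d{dt}\|u-z\|^2=\langle\nabla\varphi(u),z-u\rangle\le\varphi(z)\le\psi(d_n).\tag{3.4}$$

Put $\beta=-\alpha$ in case (a) and $\beta=\alpha$ in case (b). Define
$$\kappa_n=n^{1/(1-\beta)},\qquad\eta_n=\kappa_n/n=\kappa_n^\beta,\qquad B=\bigoplus_{n\ge3}\eta_nB_n.$$
Then $B$ is maximal monotone and $\gamma(\omega)\ge\inf_n\eta_n\gamma_n(\omega/\eta_n)$. By (3.3), the $n$-th term is at least $\kappa_n^\beta/49$ for $\kappa_n/2\le|\omega|\le4\kappa_n$, and at least $\max(\kappa_n,|\omega|)/6$ elsewhere. In case (a) we have $\kappa_n\ge1$, and $\eta_n\le1$ if $\alpha\ge0$. In case (b) we have $\kappa_n\le1$. This gives the required bounds on $\gamma$ and the stated forms of $B$.

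Let $z_n(t)=d_n(\cdot-\eta_nt)$. Its time frequencies have modulus in $(\kappa_n,3\kappa_n)$. By (3.4),
$$\|S(t)d_n-z_n(t)\|\le\frac1{10}\qquad\text{for }t\le\tau_n:=\frac{\kappa_n^{1-2\beta}}{2400\log n}.$$
In both cases $\tau_n\to\infty$ and $\tau_{n+1}/\tau_n\to1$. For large $t$, take the least $n$ with $\tau_n\ge2t$. Then $\kappa_n$ is comparable to $(t\log t)^{1/(1-2\beta)}$.

In case (a), $\|S(t)d_n\|\ge9/10$ and $\|Bd_n\|\le4\kappa_n$, which gives the lower bound. Moreover, $\|\int_0^1z_n(t+h)\,dh\|\le2/\kappa_n$, so
$$\int_0^1\|S(t+h)d_n-S(t)d_n\|\,dh\ge\frac45-\frac2{\kappa_n}.$$
If the semigroup were u.a.r., the left side would tend to $0$ by dominated convergence.

In case (b), put $N=\lfloor1/\kappa_n\rfloor$. For large $t$, we have $N\le\tau_n/2$ and $\|z_n(t+N)-z_n(t)\|\ge2\sin(\kappa_nN/2)\ge9/10$. Therefore
$$N\|S(t+1)d_n-S(t)d_n\|\ge\|S(t+N)d_n-S(t)d_n\|\ge7/10.$$
This gives the lower bound. □

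Finally we return to (1.1). As usual, $VI(C,A)$ is the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The proof in [19] uses asymptotic regularity uniformly over all lags $h$, which is more than u.a.r. We therefore include a short argument in the manner of Maingé [13].

**Corollary 3.7.** *Suppose that (G) holds, $\Sigma$ is countable and there is no nonzero resonance; the last two conditions hold if $\Sigma\subset\{0\}$. Let $A:C\to H$ be $a$-inverse strongly monotone, with $\Omega=F\cap VI(C,A)\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $k<1$. Let $\{r_n\}$ and $\{\beta_n\}$ lie in compact subsets of $(0,2a)$ and $(0,1)$, respectively. If $t_n\to\infty$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (1.1) converges strongly to the point $q=P_\Omega f(q)$.*

*Proof.* By Theorem 3.3, $\mathfrak F$ is u.a.r. Induction gives $\|x_n-q\|\le\max\{\|x_1-q\|,\|f(q)-q\|/(1-k)\}$. Put $y_n=P_C(x_n-r_nAx_n)$, $s_n=\|x_n-q\|^2$, $\lambda_n=(1-\beta_n)\alpha_n$, and
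$$e_n=\|x_n-y_n\|^2+\|x_n-S(t_n)y_n\|^2,\qquad b_n=\langle f(x_n)-S(t_n)y_n,x_{n+1}-q\rangle.$$
The mappings $P_C(I-r_nA)$ are uniformly averaged. So, for some $c>0$,
$$s_{n+1}\le\|\beta_nx_n+(1-\beta_n)S(t_n)y_n-q\|^2+2\lambda_nb_n\le s_n-ce_n+2\lambda_nb_n.$$

Along any subsequence with $e_n\to0$, the u.a.r. property gives $x_n-S(h)x_n\to0$ for each $h$. By demiclosedness, its weak cluster points lie in $\Omega$. Along such a subsequence, therefore,
$$\limsup\big(b_n+(1-k)s_n\big)\le\limsup\langle f(q)-q,x_n-q\rangle\le0.$$

Fix $\varepsilon>0$. For all large $n$ with $s_n\ge\varepsilon$, we have $s_{n+1}\le s_n-(1-k)\varepsilon\lambda_n$. Otherwise a subsequence would satisfy $s_n\geq\varepsilon$, $e_n\to0$ and $b_n>-(1-k)\varepsilon/2$, contrary to the last display. Since $\sum\lambda_n=\infty$ and $s_{n+1}\le s_n+o(1)$, we conclude that $\limsup s_n\le\varepsilon$. Hence $x_n\to q$. □
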